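# Deterministic Compressed Sensing of Most Sparse Signals in Every Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed sampler that identifies all 2-sparse signals in every orthonormal basis is known to be injective, so it gains nothing from sparsity. We ask whether a fixed sampler can identify *most* sparse signals in every basis. We show that it can, provided that no coefficient carries more than 99% of the energy. For $2\le k\le cn$, with $c$ an absolute constant, there is a non-explicit polynomial sampler of degree three with $O(k)$ samples and the following property. In every orthonormal basis, and for every such list of at most $k$ coefficients, the signal is uniquely determined for all but a fraction $1/(100k)$ of the placements of the coefficients. With $O(k\log(n/k))$ samples, the noise amplification for these signals, at unit norm, is bounded by a constant. Degree three is the least possible with $o(n/k)$ samples, and the excluded 1-sparse signals defeat every continuous sampler with $o(n)$ samples. If $k\log n\le cn$, a non-polynomial variant with $O(k\log n)$ samples allows reconstruction by $\ell_1$ minimization.

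## 1. Introduction

A signal $x=\Psi a$ of length $n$ is $k$-sparse in the orthonormal basis $\Psi$ if $a$ has at most $k$ nonzero entries. Compressed sensing [5, 6] reconstructs such signals stably from $O(k\log(n/k))$ random linear samples. Gaussian samples are called universal because only the decoder needs $\Psi$. This means that for each basis most matrices are good [2]. It does not mean that some matrix is good for every basis.

Amini and Marvasti [1] asked whether one fixed sampler, possibly nonlinear, can serve every basis. They observed that any two vectors are 2-sparse in a common orthonormal basis. For $k\ge2$, such a sampler must therefore be injective on the whole space. For $k=1$ they gave a discontinuous solution with three samples.

Their obstruction consists of one pair of signals. It leaves open whether one sampler can work for *most* sparse signals in *every* basis. We know of no earlier treatment of this question. Deterministic matrices that recover most sparse signals [4] and partially derandomized matrices [13] are analyzed in a given basis. In [16] the basis is random. Results on nonlinear samples [7, 14] and on Gaussian polynomials [10] fix the signal model before the sampler is drawn. Here the basis may be chosen with full knowledge of the sampler.

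We will show that the roles of $k=1$ and $k\ge2$ are now reversed. Every continuous sampler with $o(n)$ samples confuses almost all the vectors of some basis. On the other hand, if no coefficient carries more than 99% of the energy and $k/n$ is small, then $O(k)$ cubic samples and the energy recover most signals in every basis. Section 2 explains why degree two is not enough, and Section 3 proves the other limits. Section 4 gives the cubic sampler and compares it with these limits. Section 5 gives a variant that is decoded by convex optimization. As in [1], "deterministic" means that one function is fixed in advance. We prove that it exists by a probabilistic argument and do not give explicit coefficients.

The idea of letting a typical input supply the randomness is known from seedless extractors [17] and from derandomization that is rarely wrong [11]. We also use covering arguments as in [2] and the random features of [15]. The main new step shows that a basis can spoil cubic samples only near a subspace of tensors of dimension $O(n^2/k)$. For a typical signal, all normalized differences from competitors of comparable norm stay away from that subspace.

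## 2. Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\langle u,v\rangle=u^Hv$, and let $\|\cdot\|$ be the Euclidean norm (the operator norm for matrices). We write $\Sigma_k$ for the vectors in $\mathbb F^n$ with at most $k$ nonzero entries. Throughout, $k\ge2$ and all bases are orthonormal.

A *sampler* is a map $f:\mathbb F^n\to\mathbb R^M$. A complex sample counts as two real samples, and degrees of polynomials refer to real and imaginary parts. For $a\in\Sigma_k$ define
$$\gamma(\Psi,a)=\inf_{b\in\Sigma_k,\ b\ne a}\frac{\|f(\Psi a)-f(\Psi b)\|}{\|a-b\|}.$$
This is a lower restricted isometry constant with one point fixed, as in [14]. If $\gamma>0$, the samples determine $a$ among *all* vectors of $\Sigma_k$. If the samples contain noise of norm at most $\nu$, for example from quantization, every $b\in\Sigma_k$ that fits them within $\nu$ satisfies $\|a-b\|\le2\nu/\gamma$.

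A unit vector $p\in\Sigma_k$ is *admissible* if $\|p\|_\infty^2\le0.99$. It is *flat on $S$* if, in addition, it is supported in $S$ and $\|p\|_\infty^2\le100/|S|$. A *random placement* of $p$ is obtained by a uniformly random permutation of its $n$ entries.

We first show why degree two is not enough. Write $f(x)=f(0)+f_1(x)+f_2(x,x)$, with $f_1$ real-linear and $f_2$ symmetric and real-bilinear, and assume $n>2M+1$. Choose a unit vector $h$ with $f_1(h)=0$. Every real functional has the form $\operatorname{Re}\langle w,\cdot\rangle$ and vanishes on $w^\perp$. Hence $f_1$ and $f_2(\cdot,h)$ vanish on an $\mathbb F$-subspace $V\perp h$ of codimension at most $2M+1$.

Take a basis that contains $h$ and a basis of $V$. A random placement of $t\le k$ coefficients gives a signal $x\in V$ with probability at least $1-t(2M+1)/n$. For such $x$ and real $s$,
$$f(-x)=f(x),\qquad f(x+sh)=f(x)+s^2f_2(h,h).$$
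By the first identity, almost all placements are ambiguous when $M=o(n/k)$. By the second, if $t<k$, even reconstruction up to a scalar factor has unbounded noise amplification.

## 3. Limits of General Continuous Sampling

Before constructing a sampler, we determine what can be expected of it.

**Theorem 1.** *Let $f:\mathbb F^n\to\mathbb R^M$ be continuous.*

1. *In some basis, all but at most $M$ basis vectors have the same samples as another basis vector.*
2. *Let $n\ge2(M+1)$ and let $p$ have exactly two nonzero entries. In some basis, a random placement of $p$ has the same samples as another placement with probability at least $1/(8(M+1))$.*
3. *Let $f$ be a polynomial of degree at most three, and let $1\le t<k$ and $t\le(n-1)/(6M)$. In some basis, at least a fraction $(33M)^{-t}$ of the supports of size $t$ carry only vectors with $\gamma=0$.*
4. *Let $n>16k$ and let the mean of $\|f\|^2$ on the unit sphere be at most $3$. Suppose that in every basis at least half of the vectors $k^{-1/2}\mathbf 1_S$, $|S|=k$, have $\gamma\ge\varepsilon$. Then $\varepsilon\le16(16k/n)^{k/(2M)}$.*

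For the first two parts we use Hopf's theorem [12]: a continuous map $S^M\to\mathbb R^M$ takes equal values at two points at any prescribed angular distance in $(0,\pi]$. Apply it, with angle $\pi/2$, in the real span of $M+1$ orthonormal vectors. This gives an orthonormal pair with equal samples. Repeating in the orthogonal complement until at most $M$ dimensions remain proves part 1.

For part 2, let $p_1,p_2$ be the nonzero entries and let $q=\lfloor n/(2(M+1))\rfloor$. Fix orthonormal vectors $\psi_1,\dots,\psi_q$. In their orthogonal complement, apply part 1 to
$$v\mapsto\big(f(p_1\psi_i+p_2v)\big)_{i\le q}\in\mathbb R^{qM}.$$
At least $n-q-qM\ge n/2$ basis vectors are paired. A placement is ambiguous whenever $p_1$ falls on one of the first $q$ vectors and $p_2$ on a paired vector. This has probability at least $q/(2n)\ge1/(8(M+1))$.

For part 3 we use the Borsuk–Ulam theorem for products of spheres [8]. Consider finitely many real continuous functions of $v_0,\dots,v_q\in S^d$, each even or odd in each variable. Assign to each function the sum of the indeterminates $y_j$ over the variables $v_j$ in which it is odd. If the product of these sums in $\mathbb Z_2[y_0,\dots,y_q]$ contains a monomial with all exponents at most $d$, the functions have a common zero.

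Write $f(x)=f(0)+f_1(x)+f_2(x,x)+f_3(x,x,x)$ with symmetric real-multilinear maps, and let $q=\lfloor(n-1)/(6M)\rfloor$. We seek unit vectors $v_0,\dots,v_q$ such that $\langle v_i,v_j\rangle=0$ for $i<j$ and
$$f_1(v_0)=0,\qquad f_2(\zeta v_j,v_0)=0,\qquad f_3(\zeta v_i,\zeta'v_j,v_0)=0\qquad(1\le i\le j\le q).$$
Here $\zeta,\zeta'\in\{1,\sqrt{-1}\}\cap\mathbb F$. Charge each real equation to the last variable in which it is odd. Then $v_0$ is charged at most $M+4Mq$ times, and $v_j$ at most $2M+4M(j-1)+2j$ times. These numbers are at most $6Mq\le n-1$. They are the exponents of the leading monomial of the product in lexicographic order, so a solution exists.

Extend the solution to a basis. At every point of the span of $v_1,\dots,v_q$, the derivative of $f$ in the direction $v_0$ vanishes. Since $t<k$, every $t$-sparse point of this span has $\gamma=0$. As $q\ge n/(12M)$, the fraction of such supports is $\binom qt/\binom nt\ge(q/(en))^t\ge(33M)^{-t}$.

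Part 4 is a standard packing argument. Averaging over a Haar-distributed basis gives a basis in which the mean of $\|f\|^2$ over the stated vectors is at most 3. At least a quarter of these vectors then satisfy both $\gamma\ge\varepsilon$ and $\|f\|\le4$. At most a fraction $(4k/n)^{k/2}$ of the supports meet a given support in $k/2$ or more points. A greedy choice therefore gives at least $(n/(16k))^{k/2}>1$ of these vectors at mutual distance at least 1. Their samples are $\varepsilon$-separated in a ball of radius 4. Thus $\varepsilon\le8$ and $(n/(16k))^{k/2}\le(16/\varepsilon)^M$, which completes the proof.

## 4. Cubic Sampling for $k$-sparse Signals

For an $m\times n^3$ matrix $A$ over $\mathbb F$, consider the sampler
$$f(x)=\big(\|x\|^2,\ T(x)\big),\qquad T(x)=A\phi(x),\qquad\phi(x)=\bar x\otimes x\otimes x.\tag{1}$$
We draw $A$ once, with independent centered Gaussian entries of variance $1/m$ (circularly symmetric if $\mathbb F=\mathbb C$), and then keep it fixed.

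**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $k\ge2$, $Ck\le m\le n$ and*
$$\varepsilon=c\,(k/n)^{Ck/m}.$$
*With probability at least $1-3e^{-cm}$, the sampler (1) is $C\sqrt{n/m}$-Lipschitz on the unit ball, the mean of $\|f\|^2$ on the unit sphere is at most $3$, and the following statements hold simultaneously for every basis $\Psi$.*

*(a) For every admissible $p$, a random placement $a$ of $p$ has $\gamma(\Psi,a)\ge\varepsilon$ with probability at least $1-1/(100k)$.*

*(b) For $2\le t\le k$, all but a fraction $10^{-t}(1/k+t/n)^{ct}$ of the supports $S$ of size $t$ have $\gamma(\Psi,a)\ge\varepsilon$ for every $a$ that is flat on $S$.*

Thus $O(k)$ samples give uniqueness, and $m\ge Ck\log(n/k)$ gives $\varepsilon\ge c/e$. Both components of $f$ are homogeneous, so uniqueness extends to all positive multiples of these signals.

By part 4 of Theorem 1, the expression for $\varepsilon$ is optimal up to the values of the two constants. Now take $m=\lceil Ck\rceil$. By part 2, the failure probability $O(1/m)$ in (a) has the optimal order among continuous samplers. By part 3 and (b), for $2\le t<k$ and $t\le(n-1)/(6M)$ the fraction of failing supports in the worst basis is $m^{-\Theta(t)}$, and no sampler of degree three improves the order of this exponent.

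The proof uses three lemmas. The first confines the effect of the basis to a small subspace. Let $\hat\Psi=\bar\Psi\otimes\Psi\otimes\Psi$, a unitary map with $\phi(\Psi a)=\hat\Psi\phi(a)$. Let $\mathcal Z$ be the set of tensors
$$z(a,b,h)=\bar h\otimes a\otimes a+\bar b\otimes h\otimes a+\bar b\otimes b\otimes h,$$
where $a,b,h\in\Sigma_{2k}$ have norm at most 2. Its relevance comes from the identity
$$\frac{\phi(a)-\phi(b)}{\|a-b\|}=z\Big(a,b,\frac{a-b}{\|a-b\|}\Big).\tag{2}$$

**Lemma 1.** *For $0<\theta\le1$ there is $K=K(\theta)\ge1$ with the following property. Let $0<\tau\le1$, $2Kk\le m\le n$ and $\varepsilon_1=(\tau/8)^2(k/n)^{2Kk/m}$. With probability at least $1-e^{-n}-2^{-m}$,*
$$\|A(u\otimes v\otimes w)\|\le\Lambda\|u\|\|v\|\|w\|\quad\text{for all }u,v,w,\qquad\Lambda=14\sqrt{n/m},\tag{3}$$
*and every basis $\Psi$ has a subspace $W_\Psi\subset\mathbb F^{n^3}$ of dimension at most $\theta n^2/k$ such that*
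$$z\in\mathcal Z,\quad\operatorname{dist}(z,W_\Psi)\ge\tau\quad\Longrightarrow\quad\|A\hat\Psi z\|>\varepsilon_1.$$

For unit vectors, $\operatorname{Re}\langle y,A(u\otimes v\otimes w)\rangle$ is Gaussian with variance at most $1/m$. Its supremum is at most twice its maximum on a product of four $1/8$-nets, which has at most $17^{8n}$ points. A union bound at level $7\sqrt{n/m}$ shows that (3) fails with probability at most $e^{-n}$.

Call a sequence in $\mathcal Z$ *$\tau$-independent* if each term is at distance at least $\tau$ from the span of the earlier terms. Let $L=\lceil\theta n^2/k\rceil$. It suffices to exclude every basis $\Psi$ and $\tau$-independent sequence $z_1,\dots,z_L$ with
$$\|A\hat\Psi z_j\|\le\varepsilon_1\quad\text{for all }j.\tag{4}$$
Indeed, we can then let $W_\Psi$ be the span of a maximal $\tau$-independent sequence satisfying (4).

Let $\delta=\varepsilon_1/(108\Lambda)$. Partition the bases into at most $(5/\delta)^{2n^2}$ cells of diameter at most $\delta$. Partition the vectors of $\Sigma_{2k}$ of norm at most 2 into at most $\binom n{2k}(9/\delta)^{4k}$ such cells. A basis and a sequence are described by one matrix and $3L$ vectors. Since $n^2\le kL/\theta$ and $1/\delta\le1512\,n/(k\varepsilon_1)$, the number of product cells is at most
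$$\big(n/(k\varepsilon_1)\big)^{KkL}$$
for a suitable $K(\theta)$.

In every product cell that contains a $\tau$-independent sequence, fix a representative whose sequence is itself $\tau$-independent. This choice does not depend on $A$. Within a cell, $\hat\Psi z_j$ changes by a sum of nine elementary tensors, each of norm at most $12\delta$. So (3) and (4) imply that some representative satisfies (4) with $2\varepsilon_1$ in place of $\varepsilon_1$.

Fix a representative and condition on the values of $A$ on the span of $\hat\Psi z_1,\dots,\hat\Psi z_{j-1}$. Then $A\hat\Psi z_j$ is a shifted isotropic Gaussian vector with total variance at least $\tau^2$, in real dimension $d\in\{m,2m\}$. Multiplying its maximal density by the volume of a ball, we see that its norm is at most $2\varepsilon_1$ with probability at most $(2\sqrt e\,\varepsilon_1/\tau)^d\le(4\varepsilon_1/\tau)^m$. Since $m\ge2Kk$, the union bound over all representatives is at most
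$$\Big[\Big(\frac n{k\varepsilon_1}\Big)^{Kk}\Big(\frac{4\varepsilon_1}\tau\Big)^m\Big]^L\le\Big[\Big(\frac nk\Big)^{Kk}\Big(\frac{4\sqrt{\varepsilon_1}}\tau\Big)^m\Big]^L=2^{-mL}.$$
This proves Lemma 1.

Next we find a condition on $a$ alone that keeps the tensors (2) away from a subspace $W$. With $P_W$ the orthogonal projection, define
$$F_W(u,v)=\max_{\|h\|\le1}\|P_W(\bar u\otimes v\otimes h)\|.$$
This is a seminorm in each variable, and $F_W(u,v)\le\|u\|\|v\|$. From now on we fix
$$\kappa=1/15,\qquad\tau=\kappa^5/26,\qquad\rho=\tau/14.$$
A *split* of a unit vector is a decomposition $a=a'+a''$ with disjoint supports and $\|a'\|,\|a''\|\ge\kappa$. Every admissible vector has a split: collect entries into $a'$ until its energy first reaches $0.005$.

**Lemma 2.** *Let $a=a'+a''$ be a split with $F_W(a',a'')\le2\rho$. For every $b\ne a$ with $\|b\|\le2$, the tensor $z$ in (2) satisfies $\operatorname{dist}(z,W)\ge\tau$.*

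To see this, put $s'=\langle a',b\rangle/\|a'\|^2$, $s''=\langle a'',b\rangle/\|a''\|^2$ and $\lambda=\overline{s'}s''$. For every $h$,
$$\big\langle\overline{a'}\otimes a''\otimes h,\ \phi(a)-\phi(b)\big\rangle=\|a'\|^2\|a''\|^2\,\langle h,a-\lambda b\rangle.\tag{5}$$
Let $d=\|a-\lambda b\|$. We claim that $\|a-b\|\le13d/\kappa$. If $d\ge\kappa$, this follows from $\|a-b\|\le3$.

Suppose $d<\kappa$. Taking inner products of $a-\lambda b$ with $a'$ and $a''$ shows that $\lambda s'$ and $\lambda s''$ are within $d/\kappa$ of 1. Hence $|\lambda|^2\lambda=\overline{\lambda s'}\cdot\lambda s''$ is within $3d/\kappa$ of 1. The identity
$$2\operatorname{Re}\big[(|\lambda|^2\lambda-1)(\bar\lambda-1)\big]=(|\lambda|^2+1)|\lambda-1|^2+(|\lambda|^2-1)^2$$
then gives $|\lambda-1|\le6d/\kappa$. So $\|a-b\|\le d+12d/\kappa$, which proves the claim.

In particular $d>0$. Let $h=(a-\lambda b)/d$ and $w=\overline{a'}\otimes a''\otimes h$. By (5) and the claim, $\langle w,z\rangle\ge\kappa^5/13=2\tau$. Since $\|w\|\le1$ and $\|z\|\le7$,
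$$2\tau\le7\|P_Ww\|+\operatorname{dist}(z,W)\le\tau+\operatorname{dist}(z,W).$$
This proves Lemma 2.

The third lemma shows that a random placement meets this condition. The two factors $a'$ and $a''$ spread over about $n^2$ directions, which is more than $W_\Psi$ can contain.

**Lemma 3.** *Let $\dim W=D$. Let $p=p'+p''$ be a split of a unit vector with at most $t\le\rho^2n/36$ nonzero entries and with $\|p\|_\infty^2\le\mu$. Let $a',a''$ be the images of $p',p''$ under one uniformly random permutation, and put $\beta=(D/n^2+t/n)^{1/4}$. Then*
$$\mathbb P\big(F_W(a',a'')>\rho\big)\le\min\Big\{\frac{16D}{\rho^2n^2},\ 2\Big(\frac{100\beta}\rho\Big)^{\rho^2/(36\mu)}\Big\}.$$

We first make the positions independent. For the nonzero entries $p_i$, choose uniformly at random disjoint blocks $B_i\subset\{1,\dots,n\}$ of sizes $\lceil|p_i|^2n/2\rceil$. These sizes sum to at most $n/2+t\le n$. Then place each $p_i$ at an independent uniform position $J_i\in B_i$. By symmetry, this is a random placement. We prove both bounds conditionally on the blocks, and write $F=F_W$.

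For $v\in\{a',a''\}$, let $\tilde v=v-\mathbb Ev$. Let $v^\pm$ be obtained from $v$ by multiplying each $p_i$ by an independent random sign. For every $w$,
$$\sum_i\mathbb E|\bar w_{J_i}p_i|^2\le2\|w\|^2/n.\tag{6}$$
Therefore both $u=\tilde v$ and $u=v^\pm$ satisfy $\mathbb E|\langle w,u\rangle|^2\le2\|w\|^2/n$.

Expanding $P_W$ in an orthonormal basis of $W$ gives
$$F(u,u')^2\le\sum_j\|P_W(\bar u\otimes u'\otimes e_j)\|^2=\sum_{l,j}|u^HG_{lj}u'|^2,$$
where the squared Frobenius norms of the matrices $G_{lj}$ sum to $D$. By independence,
$$\mathbb EF(\tilde a',\tilde a'')^2\le4D/n^2,\qquad\mathbb EF(a'^{\pm},a''^{\pm})^2\le4D/n^2.\tag{7}$$
The vector $\mathbb Ev$ is the orthogonal projection of $v$ onto the vectors that are constant on each block. Hence $\|\tilde v\|\le1$, and also $\|\mathbb Ev\|^2\le2t/n$. It follows that
$$F(a',a'')\le F(\tilde a',\tilde a'')+2\sqrt{2t/n}\le F(\tilde a',\tilde a'')+\rho/2.$$
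Markov's inequality and (7) give the first bound.

For the second bound, we claim that every seminorm $N\le\|\cdot\|$ and every $r>0$ satisfy
$$\mathbb P\big(N(v)>r\big)\le\Big(\frac{2e}r\big(\sqrt{2t/n}+2\,\mathbb EN(v^\pm)\big)\Big)^{r^2/(4\mu)}.\tag{8}$$
Write $N(v)=\max_w\sum_iX_i(w)$, where $X_i(w)=\operatorname{Re}(\bar w_{J_i}p_i)$, the index $i$ runs over the entries of $v$, and $w$ runs over a compact subset of the unit ball. Let
$$\ell=2\mu/r,\qquad Y=\max_w\sum_i\min(|X_i(w)|,\ell).$$
Since $\sum_iX_i(w)^2\le\mu$, we have $N(v)\le Y+\mu/\ell=Y+r/2$. The symmetrization and contraction inequalities [3, Chapter 11], followed by (6), give
$$\mathbb EY\le\max_w\sum_i\mathbb E|X_i(w)|+2\,\mathbb EN(v^\pm)\le\sqrt{2t/n}+2\,\mathbb EN(v^\pm).$$
The variable $Z=Y/\ell$ is a maximum of sums of $[0,1]$-valued functions of the independent variables $J_i$. It is therefore self-bounding, and $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$ for $\lambda\ge0$ [3, Theorem 6.12]. Hence $\mathbb P(Z\ge s)\le(e\,\mathbb EZ/s)^s$. Taking $s=r^2/(4\mu)$ proves (8).

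We may assume $\beta\le1$. We apply (8) twice with $r=\rho/3$. Define the seminorms
$$N_1(u)=\mathbb EF(u,a''^{\pm}),\qquad N(u)=\min_y\big(\|u-y\|+N_1(y)/\beta\big).$$
Then $N\le\|\cdot\|$, and (7) gives $\mathbb EN(a'^{\pm})\le2\beta$. Also $\sqrt{2t/n}\le2\beta$. By (8), outside an event of probability at most $(12e\beta/r)^{r^2/(4\mu)}$, there is a vector $y$ with $\|a'-y\|\le r$ and $N_1(y)\le\beta$. In particular $\|y\|\le2$.

Condition on $a'$ and apply (8) to the seminorm $F(y,\cdot)/2$. Outside another event with the same probability bound, $F(y,a'')\le2r$. Then $F(a',a'')\le3r=\rho$. Since $36e<100$, Lemma 3 is proved.

We can now prove Theorem 2. Let $\theta$ be a small absolute constant, specified below. Take $C$ large and $c$ small enough that Lemmas 1 and 3 apply and $\varepsilon\le\varepsilon_1$. Suppose that $A$ satisfies the conclusion of Lemma 1.

The Lipschitz bound follows from (2) and (3). For each unit $x$, the variable $\|T(x)\|^2$ has the law $\chi^2_d/d$ with $d\in\{m,2m\}$. By Jensen's inequality, its spherical mean $Q$ satisfies $\mathbb Ee^{dQ/4}\le2^{d/2}$. So $Q\le2$ outside an event of probability at most $(2/e)^{m/2}$, and then the mean of $\|f\|^2$ is at most 3.

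Fix any $\Psi$ and let $W=W_\Psi$. For a split $a=a'+a''$ of a unit vector in $\Sigma_k$,
$$F_W(a',a'')\le2\rho\quad\Longrightarrow\quad\gamma(\Psi,a)\ge\varepsilon.\tag{9}$$
Indeed, Lemmas 1 and 2 handle the competitors with $\|b\|\le2$. For $\|b\|>2$, the energy sample gives $\|b\|^2-1\ge\|b\|+1\ge\|a-b\|$.

By the first bound in Lemma 3, the hypothesis of (9) fails with probability at most $16\theta/(\rho^2k)$. Requiring $\theta\le\rho^2/1600$ proves (a).

For (b), consider all splits $(p',p'')$ of vectors that are flat on $\{1,\dots,t\}$. They lie in the unit sphere of $\mathbb F^{2t}$, so they contain a $\rho/2$-net with at most $(5/\rho)^{4t}$ elements. Apply one random permutation to all of them. If every element of the net then has $F_W\le\rho$, every split has $F_W\le2\rho$. We use the second bound in Lemma 3 with $\mu=100/t$. The fraction of failing supports is at most
$$2(5/\rho)^{4t}(100\beta/\rho)^{c_0t},\qquad c_0=\rho^2/3600.$$
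This is at most $10^{-t}\beta^{c_0t/2}$ once $\beta$ is below an absolute constant. Since $\beta^4\le\theta/k+t/n\le\theta+1/C$, that holds for small $\theta$ and large $C$. Thus (b) follows with $c\le c_0/8$, and the proof of Theorem 2 is complete.

## 5. Sampling for $\ell_1$ Reconstruction

Theorem 2 does not provide an efficient decoder. We obtain one by letting the cubic samples select a matrix for further linear samples. For $x\ne0$ let
$$g(x)=\big(u,\ \Phi(u)x\big),\qquad u=T(x/\|x\|).$$
The second component has the quasi-linear form of [7], but here the decoder can compute the matrix from the first component. The restricted isometry constant $\delta_{2k}(B)$ is the least $\delta$ such that $\big|\|Bb\|^2-\|b\|^2\big|\le\delta\|b\|^2$ on $\Sigma_{2k}$.

**Theorem 3.** *There is an absolute constant $C'$ with the following property. For $k\ge2$ and $C'k\log n\le m\le n$, there are a cubic map $T$ and a smooth map $\Phi:\mathbb F^m\to\mathbb F^{m\times n}$ such that, for every basis $\Psi$ and every admissible $p$, a random placement $a$ of $p$ satisfies*
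$$\delta_{2k}\big(\Phi(T(\Psi a))\Psi\big)\le1/2\tag{10}$$
*with probability at least $1-1/(50k)$. Both maps can be evaluated from $n^{O(1)}$ stored numbers with $n^{O(1)}$ arithmetic and trigonometric operations.*

If $\delta_{2k}(B)<4/\sqrt{41}$, every $a\in\Sigma_k$ is the unique minimizer of $\|b\|_{\ell_1}$ subject to $Bb=Ba$ [9, Theorem 6.12]. So (10) allows exact $\ell_1$ reconstruction from the $2m$ samples $g(\Psi a)$.

For the proof, fix $T$ and $\theta$ as in the proof of Theorem 2. Taking $C'$ large ensures that $n$ is large and that $\varepsilon\ge\varepsilon_0=c/e$. Put $r=\varepsilon_0\kappa/2$ and $L=\lceil\theta n^2/k\rceil\le n^2$. The implied constants below do not depend on $C'$.

We first construct random features as in [15]. Regard $\mathbb F^m$ as a real space, let $R=n^{10}$, and draw independent vectors $\omega_1,\dots,\omega_R$ with law $N(0,8r^{-2}(\log n)I)$. Define the unit vector
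$$\xi(u)=R^{-1/2}\big(\cos(\omega_l\cdot u),\ \sin(\omega_l\cdot u)\big)_{l\le R}.$$
The product $\xi(u)\cdot\xi(u')$ is the average of the variables $\cos(\omega_l\cdot(u-u'))$. Their mean lies in $[0,n^{-4}]$ when $\|u-u'\|\ge r$. By Hoeffding's inequality, the average deviates from its mean by $n^{-4}$ with probability at most $2e^{-n^2/2}$.

With high probability all $\|\omega_l\|\le n$. The differences with norm in $[r,2\Lambda]$ have an $n^{-5}$-net of size $e^{O(n\log n)}$. We can therefore fix the $\omega_l$ so that $\xi$ is $n$-Lipschitz and
$$|\xi(u)\cdot\xi(u')|\le3n^{-4}\quad\text{whenever }\|u\|,\|u'\|\le\Lambda\text{ and }\|u-u'\|\ge r.\tag{11}$$

Let $\Phi(u)=\sum_{l\le2R}\xi_l(u)\Phi_l$, where the $m\times n$ matrices $\Phi_l$ have independent Gaussian entries distributed as those of $A$. Call a unit vector $a\in\Sigma_k$ *bad* for $\Psi$ if (10) fails. We claim that, for some choice of the $\Phi_l$, no basis has bad vectors $a_1,\dots,a_L$ whose images $u_j=T(\Psi a_j)$ are $r$-separated.

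Fix a tuple $(\Psi,a_1,\dots,a_L)$ with $r$-separated images. By (11), the Gram matrix of the vectors $\xi(u_j)$ has eigenvalues in $[1-\eta,1+\eta]$, where $\eta=3/n^2$. Each matrix $\Phi(u_j)$ has at most $2n^2$ real coordinates. The joint density of these matrices is therefore at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^{Ln^2}\le e^{7L}$$
times the density of $L$ independent Gaussian matrices with entry variance $(1+\eta)/m$. By $\chi^2$ concentration and the covering argument of [2], such a matrix multiplied by $\Psi$ has $\delta_{2k}>1/4$ with probability at most $e^{-c_1m}$, where $c_1>0$ is absolute. Thus all $L$ matrices $\Phi(u_j)\Psi$ have $\delta_{2k}>1/4$ with probability at most $e^{(7-c_1m)L}$.

With high probability all $\|\Phi_l\|\le n$, and then $(\Psi,a)\mapsto\Phi(T(\Psi a))\Psi$ is $n^{O(1)}$-Lipschitz. Partition the tuples into $e^{O((n^2+kL)\log n)}=e^{O(kL\log n)}$ fixed cells, so small that on this event each matrix varies by at most $1/10$ within a cell. A matrix within $1/10$ of one with $\delta_{2k}\le1/4$ has $\delta_{2k}\le1/2$. In each cell that contains a tuple with $r$-separated images, choose such a tuple as its representative. For large $C'$, a union bound over the representatives proves the claim.

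Fix such matrices $\Phi_l$ and any basis $\Psi$. Take a maximal family of bad vectors $a_1,\dots,a_D$ with $r$-separated images, so that $D\le\theta n^2/k$. Let $W$ be the span of the tensors $\phi(a_j)$.

Suppose that a placement $a=a'+a''$ is bad and has $\gamma(\Psi,a)\ge\varepsilon$, where $\gamma$ refers to the sampler (1). By maximality, its image is within $r$ of some $u_j$. Both $a$ and $a_j$ have unit energy, so $\|a-a_j\|\le r/\varepsilon\le\kappa/2$. Hence $|\langle a',a_j\rangle|$ and $|\langle a'',a_j\rangle|$ are at least $\kappa^2/2$, and
$$F_W(a',a'')\ge\big|\big\langle\phi(a_j),\ \overline{a'}\otimes a''\otimes a_j\big\rangle\big|\ge\kappa^4/4>\rho.$$
By Lemma 3, this has probability at most $1/(100k)$. Adding the failure probability in Theorem 2(a) completes the proof.

## 6. Conclusions

We have studied fixed samplers that must recover most sparse signals in a basis chosen afterwards. When $k/n$ is small and no coefficient carries more than 99% of the energy, one sampler of degree three does this stably with $O(k\log(n/k))$ samples, the order needed for a known basis. Degree two fails with $o(n/k)$ samples. The 1-sparse signals, which were the only recoverable class in [1], cannot be handled by any continuous sampler with $o(n)$ samples. A non-polynomial variant with $O(k\log n)$ samples permits exact $\ell_1$ reconstruction of most admissible signals.

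Our constants are very large and our samplers are not explicit. An explicit construction, and an efficient decoder for a sampler of degree three with $O(k\log(n/k))$ samples, remain open.
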